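\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{Every Nondegenerate I.I.D.\ Ensemble Attains the Gaussian Bound $2K\ln(N/K)$ for Efficient Recovery of a Fixed Sparse Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of a fixed $K$-sparse vector of length $N$, where $K\to\infty$ and $N/K\to\infty$, from noiseless measurements that arrive in a fixed number of phases. The matrix of phase $l$ has $M_l$ rows and i.i.d.\ entries from a fixed law, which may be anything except a point mass. We give a decoder that succeeds with probability tending to one when $\sum_l M_l/\alpha_l\ge(1+\delta)K\ln(N/K)$, for any fixed $\delta>0$. Here $\alpha_l$ is the stable index if the law is attracted to a non-Gaussian stable law, and $\alpha_l=2$ otherwise. The decoder stores the data and runs in time polynomial in $N$ and in the logarithm of the dynamic range. Thus the Gaussian bound $2K\ln(N/K)$ is asymptotically attainable with no moment, symmetry or smoothness assumption, and tails of index $\alpha$ lower it to $\alpha K\ln(N/K)$. For symmetric stable laws and $K$ at most a small power of $N$, we prove a matching lower bound for detection by statistics of low column degree. The main tool is an entropy inequality that covers discrete and heavy-tailed sums.
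\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} basic problem of compressed sensing is to find a vector $x\in\R^N$ with at most $K$ nonzero entries from $y=\Phi x$, where $\Phi$ has far fewer rows than columns. If $\Phi$ is Gaussian and $K=o(N)$, basis pursuit recovers a fixed $x$ from about $2K\ln(N/K)$ rows~\cite{dt,crpw}. This number is the usual benchmark for efficient decoders. In the proportional regime, the Gaussian phase transition persists for other i.i.d.\ entries under moment assumptions~\cite{blm,ot}. Heavy tails, however, can ruin basis pursuit. Lecu\'e and Mendelson~\cite{lm} gave laws, depending on $N$ and having $p$ well-behaved moments, for which it needs order $(N/\ln N)^{1/p}$ rows even when $K=1$. Normalizing the columns does not remove such failures~\cite{men}. In the other direction, Li and Zhang~\cite{lz} showed that stable entries of index near zero allow very simple decoding. Mukhopadhyay~\cite{muk} considered matrices of different sizes that arrive in phases, and asked which schedules of sizes permit recovery. He introduced a \emph{dynamic sample complexity}, and showed that sequential iterative hard thresholding succeeds with subgaussian entries when it exceeds a constant multiple of $K\ln(N/K)$. These works do not say how much a row from a general ensemble is worth to an efficient decoder, or whether it can be worth less than a Gaussian row.

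\paragraph{Contributions} We prove that, asymptotically and for a fixed signal, a row from any fixed nondegenerate i.i.d.\ ensemble can replace a Gaussian row in the bound above. A row from the domain of attraction of an $\alpha$-stable law can replace $2/\alpha$ Gaussian rows, and these values add over a fixed number of phases. For symmetric stable laws and small $K$, the values are exact within a restricted class of tests. We are not aware of an earlier proof of the constant $2$ without moment assumptions, or of the constant $\alpha$.

Several ingredients come from earlier work. Testing columns one at a time, at a rate set by a mutual information, is the separate decoding of group testing~\cite{mm,sc}. Our statistics are versions of error entropy and correntropy~\cite{ep,lpp}, and our local search is of forward--backward type~\cite{zhang}. The first half of our entropy argument is the proof of entropy monotonicity in~\cite{abbn,mb}, written for L\'evy processes. It gives nothing when the sum is rough at the scale of observation. We treat that case by a dichotomy over scales, in the spirit of~\cite{hoch}, and then show that a bounded and computable statistic retains the information. The lower bound uses the conditional low-degree method~\cite{fp,cog} with coordinate degree~\cite{kun}. Its Gaussian analogue for polynomials appears in~\cite{fp}.

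\section{System Model}
In phase $l=1,\dots,s$ we receive $\Phi_l\in\R^{M_l\times N}$ and $y_l=\Phi_lx$. The question is: \emph{which sizes $M_l$ and entry laws allow $x$ to be found exactly in polynomial time?} Unlike the algorithm of~\cite{muk}, our decoder keeps the data of past phases.

Put $L=\ln(N/K)$, $\kappa(u)=e^{-u^2/2}$, $\rho=1-\kappa$ and $\varphi=\kappa/\sqrt{2\pi}$. The decoder has constant parameters $\delta,\beta,\gamma,\epsilon,\lambda,B_1,R$. It keeps at most $\lceil4KL\rceil$ rows of each phase and ignores phases with fewer than $4\beta KL$ rows. Each remaining phase is split into
\begin{itemize}
\item a \emph{pilot block} of $2n_0$ rows, where $n_0=\lceil\beta KL\rceil$;
\item $R$ \emph{tuning blocks} of $n'=\lceil K\sqrt L\rceil$ rows each;
\item a \emph{main block}, consisting of the other $n_l$ rows.
\end{itemize}

Subtracting the pilot equations in pairs gives equations $\tilde y_i=\ip{b_i}{x}$, $1\le i\le n_0$. Given a list $\cS$ of columns, Algorithm~\ref{alg:fit} performs a local search on
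\[
\hat\Gamma=\frac1{n_0}\sum_i\kappa\big((\tilde y_i-\ip{b_i}{\hat x})/\tau\big).
\]
Its purpose is to remove the listed coordinates, and all dominant ones, from the residual.

\begin{algorithm}[ht]
\caption{$\mathrm{Fit}(\cS)$, for one phase}\label{alg:fit}
\begin{algorithmic}[1]
\STATE Set $\cA=\cS$, $\hat x=0$, $\tau=\max_i|\tilde y_i|$. If $\tau=0$, \emph{declare} the zero vector and stop.
\STATE Repeat the following moves while one is possible.\\
(a) Change one coordinate of $\hat x$ in $\cA$ so that $\hat\Gamma$ rises by at least $K^{-2}$.\\
(b) Change one coordinate outside $\cA$ so that $\hat\Gamma$ rises by at least $2\lambda/K$, and add it to $\cA$. Then, if zeroing some coordinate in $\cA\setminus\cS$ lowers $\hat\Gamma$ by at most $\lambda/K$, zero one such coordinate and remove it from $\cA$.
\STATE If the equations $\tilde y_i=\ip{b_i}{u}$ have a solution $u$ supported on $\cA$, \emph{declare} it and stop.
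\STATE If $\hat\Gamma\ge\gamma$, halve $\tau$ and go to line 2. Otherwise return $(\cA,\hat x,\tau)$.
\end{algorithmic}
\end{algorithm}

Given $(\hat x,\tau)$ and a block of $n$ equations $y_i=\ip{a_i}{x}$, put $r_i=(y_i-\ip{a_i}{\hat x})/\tau$ and
\begin{equation}\label{eq:score}
\hat q=\frac1n\sum_i\varphi(\cdot-r_i),\qquad
\ell=\varphi*\ln(1+\hat q/\epsilon),\qquad
\Sigma_j(\theta,c)=\sum_i\big[\ell(r_i-\theta a_{ij}+c)-\ell(r_i)\big].
\end{equation}
We call $\Sigma_j$ the \emph{score} of column $j$ on this block. Let $\Theta_l$ be the rectangle of all $(\theta,c)$ such that $\rho(c)\le B_1/K$ and the average of $\rho(\theta a)$ over the entries $a$ of the pilot block is at most $B_1/K$. The decoder is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Entropy screening}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cS=\emptyset$.
\FOR{$t=1,\dots,R$}
\FOR{each retained phase $l$}
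\STATE Run $\mathrm{Fit}(\cS)$. If it declares a vector, output that vector and stop. Otherwise let $\cA_l$ be its set.
\STATE For $j\notin\cA_l$, choose $(\theta,c)\in\Theta_l$ to maximize the score on tuning block $t$, and let $\Sigma_{jl}$ be the score of this pair on the main block. For $j\in\cA_l$ put $\Sigma_{jl}=0$.
\ENDFOR
\STATE Add to $\cS$ every $j$ with $\sum_l\max(\Sigma_{jl},0)>(1+\delta/4)L$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Setting and Notations}
The matrices are independent, and $\Phi_l$ has i.i.d.\ entries with law $\mu_l$. Each $\mu_l$ is \emph{nondegenerate}, meaning that it is not a point mass. The number $s$ and the laws are fixed as $N$ grows.

\begin{defn}[Index]
Let $a\sim\mu$. The law $\mu$ has index $\alpha\in(0,2)$ if it is in the domain of attraction of an $\alpha$-stable law. Equivalently~\cite{feller}, $\Pb(|a|>t)$ is regularly varying with exponent $-\alpha$ and $\Pb(a>t)/\Pb(|a|>t)$ converges as $t\to\infty$. Every other nondegenerate law is assigned index $2$.
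\end{defn}

We write $\alpha_l$ for the index of $\mu_l$, $y_{\max}$ for the largest magnitude of a measurement, and $x_{\min}$ for the smallest nonzero magnitude in $x$ (or $1$ if $x=0$). The vector $v_U$ agrees with $v$ on $U$ and vanishes elsewhere. Also $u_+=\max(u,0)$ and $\|g\|_{C^2}=\max_{k\le2}\|g^{(k)}\|_\infty$. The letter $G$ denotes a standard normal variable independent of everything else. Constants $C$ may change from line to line and never depend on $N,K,x$.

Running time counts arithmetic operations and comparisons on real numbers. The functions $\kappa$ and $\ell$ are Lipschitz, and are negligible far from $0$ and from the $r_i$, respectively. They can therefore be approximated within $N^{-5}$ by step functions with polynomially many steps. Maximizing over a coordinate or over $\theta$ then amounts to sorting breakpoints, and $c$ can be searched on a grid. Every inequality below has room for errors of this size, so we treat these computations as exact.

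\section{Main results}
We define the \emph{dynamic sample complexity} of the schedule by
\begin{equation}
\mathcal M_d=\sum_{l=1}^s\frac{M_l}{\alpha_l}.
\end{equation}

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1]$ and nondegenerate laws $\mu_1,\dots,\mu_s$. The other parameters of Algorithm~\ref{alg:main} can be chosen, depending only on these, so that the following holds. Suppose that $K\to\infty$, $N/K\to\infty$ and
\[
\mathcal M_d\ge(1+\delta)K\ln(N/K).
\]
Then for each fixed $K$-sparse $x\in\R^N$, with probability $1-o(1)$, the algorithm outputs exactly $x$ in time polynomial in $N$ and $\ln(2+y_{\max}/x_{\min})$. The term $o(1)$ does not depend on $x$.
\end{thm}

For the converse, stack the phases into one pair $(\Phi,y)$. Let $\Pb$ be its law when $x$ is the indicator of a uniformly random $K$-set. Let $\Qb$ be the law under which $\Phi$ and $y$ have the same marginals but are independent. A recovery algorithm distinguishes these two laws. A statistic has \emph{column degree} at most $D$ if it is a sum of functions in $L^2(\Qb)$, each depending on $y$ and on at most $D$ columns of $\Phi$.

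\begin{thm}\label{thm:lower}
Fix $\delta\in(0,1)$ and symmetric stable laws $\mu_l$ of indices $\alpha_l\in(0,2]$, where index $2$ means Gaussian. There is $c>0$ with the following property. If $N\to\infty$, $K\le N^c$ and $\mathcal M_d\le(1-\delta)K\ln(N/K)$, then every statistic $g\in L^2(\Pb)$ of column degree at most $cK$ satisfies
\[
|\E_\Pb g-\E_\Qb g|\le o(1)\big(\sqrt{\Var_\Pb g}+\sqrt{\Var_\Qb g}\big).
\]
\end{thm}

The constant $2$ comes from the next inequality. For a finite measure $\nu$ on $\R$, let $(X_t)$ be the compound Poisson process with L\'evy measure $\nu$, and let $q_t$ be the density of $X_t+G$. Put $\nu(\rho)=\int\rho\,d\nu$ and $d(u,v)=u\ln(u/v)-u+v$. For $\epsilon\ge0$ define
\begin{equation}\label{eq:I}
D_\epsilon(z)=\int d\big(q_1(r)+\epsilon,\ q_1(r+z)+\epsilon\big)\,dr,\qquad
\cI_\epsilon(\nu)=\int D_\epsilon\,d\nu .
\end{equation}
When $\nu$ has bounded support, $\cI_0(\nu)$ is the rate at which the entropy of $q_t$ grows at $t=1$.

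\begin{thm}\label{thm:ent}
Every finite measure $\nu$ with bounded support and $\nu(\rho)>0$ satisfies $\cI_0(\nu)\ge\frac12-6/\sqrt{\nu(\rho)}$.
\end{thm}

The proofs are in the appendices. We note some consequences and limits of these results.

{\bf 1)} With one phase, $(2+\delta)K\ln(N/K)$ rows suffice for every nondegenerate law. The law may be discrete, skewed or without any finite moment. For this bound the proof uses only an upper bound on a median of $|a|$ and a positive lower bound on $\E\rho(a-a')$, where $a'$ is an independent copy of $a$. The law may therefore vary with $N$ as long as these two bounds hold.

{\bf 2)} For a law of index $\alpha<2$, $(\alpha+\delta)K\ln(N/K)$ rows suffice. In particular, Cauchy entries need only half of the Gaussian bound, whatever the signs and magnitudes in $x$.

{\bf 3)} The quantity $\mathcal M_d$ is additive, so a small phase never hurts. For example, a Gaussian phase with $1.1KL$ rows and a Cauchy phase with $0.5KL$ rows succeed together, although each is below its own threshold.

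{\bf 4)} For symmetric stable laws, with $K\to\infty$ and $K=N^{o(1)}$, the thresholds in Theorems~\ref{thm:main} and~\ref{thm:lower} coincide. In this sense no i.i.d.\ ensemble is harder than the Gaussian one. Theorem~\ref{thm:lower} is not a lower bound for all polynomial-time algorithms. For instance, it does not cover lattice methods, which exploit discrete signal values~\cite{gz}.

\section{Conclusions}
For a fixed signal, with $K\to\infty$ and $N/K\to\infty$, efficient exact recovery is possible once $\sum_lM_l/\alpha_l$ exceeds $K\ln(N/K)$ by a fixed factor, for all nondegenerate i.i.d.\ ensembles. The result is asymptotic, and the parameters given by the proof are far from practical. We have not determined the corresponding constant for recovering all sparse vectors with one matrix, or a matching lower bound when $K$ is a large power of $N$.

\appendices
\section{Elementary facts}
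Put $\chi(u)=u\kappa(u)$. The identity $\kappa(u)=\E\cos(Gu)$ and Taylor's formula give, with $C$ absolute,
\begin{gather}
\tfrac13\min(1,u^2)\le\rho(u)\le\min(1,u^2),\qquad \rho(u+v)\le2\rho(u)+2\rho(v),\label{eq:rho}\\
|g(r+z)-g(r)-g'(r)\chi(z)|\le C\|g\|_{C^2}\,\rho(z).\label{eq:taylor}
\end{gather}

Let $a,a'$ be independent with nondegenerate law $\mu$, and put $\psi(\theta)=\E\rho(\theta(a-a'))$. This function is even, continuous and nondecreasing in $|\theta|$. It satisfies $\psi(\theta)\ge\min(1,\theta^2)\psi(1)$, and $\psi(1)>0$. Let $c(\theta)$ minimize $c\mapsto\E\rho(\theta a-c)$, and put $Z_\theta=\theta a-c(\theta)$. Stationarity, \eqref{eq:rho} and minimality give
\begin{equation}\label{eq:center}
\E\chi(Z_\theta)=0,\qquad \psi(\theta)/4\le\E\rho(Z_\theta)\le\psi(\theta).
\end{equation}
Let $m$ be a median of $|a|$. Integrating $\rho(\theta a)\le2\rho(\theta(a-a'))+2\rho(\theta a')$ over the event $|a'|\le m$ gives $\E\rho(\theta a)\le4\psi(\theta)+4\theta^2m^2$. Hence, with $C_\mu$ depending only on $m$ and $\psi(1)$,
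\begin{equation}\label{eq:cmu}
\E\rho(\theta a)+\rho(c(\theta))\le C_\mu\psi(\theta)\qquad(|\theta|\le1).
\end{equation}
Finally, for real $f\ge0$,
\begin{equation}\label{eq:count}
\sum_{k\le f}\binom Nk\le(N/K)^f(1+K/N)^N\le e^{fL+K}.
\end{equation}

\section{Proof of Theorem~\ref{thm:ent}}
For $\sigma\ge1$ let $f$ be the density of $Y=X_1+\sqrt\sigma G$. Put $g=f'/f$ and $J(\sigma)=\E g(Y)^2$. Let $D^\sigma(z)$ be the relative entropy of $f$ with respect to $f(\cdot+z)$, and put $I(\sigma)=\int D^\sigma d\nu$. Then $I(1)=\cI_0(\nu)$, and $D^\sigma(z)$ is nonincreasing in $\sigma$. The de Bruijn identities read
\[
-2I'(\sigma)=\int\E\big(g(Y+z)-g(Y)\big)^2\nu(dz),\qquad -J'(\sigma)=\E g'(Y)^2 .
\]
They apply because $X_1$ has all moments and $g$ and its derivatives grow at most polynomially. The Poincar\'e inequality for infinitely divisible laws~\cite{chen} states that
\[
\Var g(Y)\le\sigma\E g'(Y)^2+\int\E\big(g(Y+z)-g(Y)\big)^2\nu(dz).
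\]
As $\E g(Y)=0$, it follows that $-2I'\ge(\sigma J)'$. The Cram\'er--Rao inequality gives $\sigma J(\sigma)\ge\sigma/(\sigma+\Var X_1)\to1$. Integrating to infinity, we get
\begin{equation}\label{eq:smooth}
I(1)\ge I(\sigma)\ge\tfrac12\big(1-\sigma J(\sigma)\big)\qquad(\sigma\ge1).
\end{equation}
Put $\pi_0=12/\sqrt{\nu(\rho)}$. We may assume $\pi_0<1$. If $\sigma J(\sigma)\le\pi_0$ for some $\sigma\ge1$, then \eqref{eq:smooth} proves the theorem.

Suppose instead that $\sigma J(\sigma)>\pi_0$ for all $\sigma\ge1$. Let $F$ be the density of $Y/\sqrt\sigma$ and put $u=\sqrt F$. Then $\|u'\|_2\ge\sqrt{\pi_0}/2$. Also $F'/F$ and $F''/F$ are the conditional expectations of $-G$ and $G^2-1$. Since $u''/u=F''/(2F)-(F'/F)^2/4$, we get $\|u''\|_2\le\sqrt2/2+\sqrt3/4\le2$. Relative entropy dominates squared Hellinger distance. So for $t=|z|/\sqrt\sigma\le\sqrt{\pi_0}/4$,
\[
D^\sigma(z)\ge\|u(\cdot+t)-u\|_2^2\ge\big(t\sqrt{\pi_0}/2-t^2\big)^2\ge\pi_0t^2/16 .
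\]
For each $z$ choose $\sigma=\max(1,16z^2/\pi_0)$. This yields $D^1(z)\ge\pi_0^2\rho(z)/256$, and hence $I(1)\ge144/256>1/2$.\hfill$\square$

\section{A bounded statistic retains the information}
The decoder needs a fixed floor $\epsilon>0$, although the normalized residuals need not form a tight family.

\begin{lem}\label{lem:trunc}
Let $\mu$ have index $\alpha$ and let $\zeta>0$. There is $\Lambda\ge1$ such that for every $\Lambda'$ there is $\epsilon>0$ with the following property. Let $\nu$ be a finite sum of the laws of variables $Z_{\theta_j}$, with $\Lambda\le\nu(\rho)\le\Lambda'$. If $\alpha<2$, assume also that $\max_j|\theta_j|$ is small enough in terms of $\mu,\zeta,\Lambda'$. Then $\cI_\epsilon(\nu)\ge(1-\zeta)/\alpha$. For $\alpha=2$, neither $\Lambda$ nor $\epsilon$ depends on $\mu$.
\end{lem}

\begin{proof}
For a density $f$ put
\[
H_\epsilon(f)=\int\!\int_0^{f(r)}\ln\frac1{u+\epsilon}\,du\,dr .
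\]
Then $H_0$ is differential entropy plus $1$. The functional $H_\epsilon$ is concave and translation invariant, so convolution does not decrease it. For $0<\epsilon\le1/2$ it is $\ln(1/\epsilon)$-Lipschitz in $L^1$ on densities bounded by $1$. For real $k\ge2$, the bound $\ln(1+y)\le ky^{1/k}$ and H\"older's inequality give
\begin{equation}\label{eq:ui}
0\le H_0(f)-H_\epsilon(f)\le2k\epsilon^{1/k}\!\int f^{1-1/k},\qquad
\int f^{1-1/k}\le2\int(1+|r-r_0|)^pf(r)\,dr,
\end{equation}
where $r_0$ is arbitrary and $p(k-1)\ge2$.

We have $\partial_tq_t=\int(q_t(\cdot-z)-q_t)\,\nu(dz)$. For $\epsilon>0$, translation invariance of the integral gives
\begin{equation}\label{eq:Dalt}
D_\epsilon(z)=\int\big(q_1(r)-q_1(r-z)\big)\ln\big(1+q_1(r)/\epsilon\big)\,dr.
\end{equation}
Thus $\partial_tH_\epsilon(q_t)=\cI_\epsilon(t\nu)/t$. The function $d$ is convex and homogeneous. Hence $D_\epsilon(z)$ does not increase when $\epsilon$ increases or when $q_1$ is convolved with a probability measure. For $0<\omega\le1$ we obtain
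\begin{equation}\label{eq:incr}
H_\epsilon(q_{1+\omega})-H_\epsilon(q_1)=\int_1^{1+\omega}\cI_\epsilon(t\nu)\frac{dt}t\le\omega\,\cI_\epsilon(\nu).
\end{equation}
If $\nu$ has bounded support, monotone convergence extends this to $\epsilon=0$. Fix $\omega$ with $\ln(1+\omega)\ge(1-\zeta/2)\omega$.

\emph{The case $\alpha=2$.} Here constants depend only on $\Lambda'$. We may assume $\cI_\epsilon(\nu)\le1$. Let $Q$ be the measure with density $q_1$. Jumps larger than $1$ in magnitude have total rate at most $3\Lambda'$, and the other jumps contribute variance at most $3\Lambda'$. So some half-open unit interval $I_0$ has $Q(I_0)\ge1/C$. Jensen's inequality on $I_0$ gives
\[
D_\epsilon(z)\ge d\big(Q(I_0)+\epsilon,\ Q(I_0+z)+\epsilon\big)\ge\frac1C\ln\frac1{Q(I_0+z)+\epsilon}-C .
\]
Call $z$ \emph{$k$-light} if $|z|>1$ and $Q(I_0+z)<e^{-k}$. Let $m(k)$ be the $\nu$-measure of these points. Integrating the last display over $|z|>1$ gives $\int_0^{\ln(1/\epsilon)}m(k)\,dk\le C_1$, with $C_1$ independent of $\epsilon$.

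Let $\zeta_1<1$ be small and $k_0\ge3$ be large. Choose $k_1$ with $\zeta_1\int_{k_0}^{k_1}dk/(k\ln k)>C_1$, and set $\epsilon=k_1^{-2k_1}$. Then some $k\in[k_0,k_1]$ satisfies $m(k)\,k\ln k\le\zeta_1$. Put $\epsilon_1=k^{-2k}\ge\epsilon$. Remove the $k$-light points from $\nu$, obtaining $\nu^0$ with densities $q^0_t$. Then $\nu^0(\rho)\ge\Lambda-1$ and $\|q_1-q_1^0\|_1\le2m(k)$. Therefore
\begin{equation}\label{eq:del}
H_{\epsilon_1}(q_1)\le H_0(q_1^0)+4\zeta_1,\qquad H_{\epsilon_1}(q_{1+\omega})\ge H_{\epsilon_1}(q^0_{1+\omega}).
\end{equation}

Since $\sum_{i\in\mathbb Z}\sup_{z\in[i,i+1)}Q(I_0+z)\le2$, the large jumps of $\nu^0$ have at most $2e^k$ possible integer parts. In particular, $\nu^0$ has bounded support. Let $p_n$ be the Poisson probability of $n$ large jumps by time $1+\omega$. Given $n$ and the sequence of integer parts, $q^0_{1+\omega}$ becomes a density of variance at most $n+C$. Subadditivity of $u^{1-1/k}$ and \eqref{eq:ui} with $p=2$ give
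\[
\int(q^0_{1+\omega})^{1-1/k}\le C\sum_{n\ge0}p_n^{1/2}(2e^k)^{n/k}(n+1)\le C.
\]
Thus $H_0(q^0_{1+\omega})-H_{\epsilon_1}(q^0_{1+\omega})\le C/k$. Combine this with \eqref{eq:incr}, \eqref{eq:del} and Theorem~\ref{thm:ent} for the measures $t\nu^0$:
\[
\omega\,\cI_\epsilon(\nu)\ge\omega\,\cI_{\epsilon_1}(\nu)\ge\Big(\frac12-\frac6{\sqrt{\Lambda-1}}\Big)\ln(1+\omega)-\frac C{k_0}-4\zeta_1 .
\]
Choosing first $\Lambda$, and then $k_0$ and $\zeta_1$, proves the claim.

\emph{The case $\alpha<2$.} Take any sequence of the measures $\nu$ with $\max_j|\theta_j|\to0$. By \eqref{eq:center} and \eqref{eq:cmu}, $\sum_j\E\rho(\theta_ja)$ is bounded and $\max_j|c(\theta_j)|\to0$. By regular variation, along a subsequence the two tails of $\nu$ converge to functions $k_\pm z^{-\alpha}$.

No Gaussian component appears in the limit. Indeed, Karamata's theorem gives $\limsup\sum_j\E[\theta_j^2a^2;|\theta_ja|\le z]=O(z^{2-\alpha})$. Also $\E\chi(Z_\theta)=0$ gives $|c(\theta)|\le C\,\E\min(1,|\theta a|)$ for small $\theta$. For each fixed $m$ this expectation is at most $|\theta|m+(3\Pb(|a|>m)\E\rho(\theta a))^{1/2}$. Since $\E a^2=\infty$, we have $\theta^2=o(\E\rho(\theta a))$. Hence $\sum_jc(\theta_j)^2\to0$.

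As $\int\chi\,d\nu=0$, the L\'evy triplets converge. By \cite[Thm.~8.7]{sato}, $X_t$ converges weakly to $X_t^\infty$, an $\alpha$-stable process whose L\'evy measure satisfies $\nu_\infty(\rho)\in[\Lambda,\Lambda']$. The densities $q_t$ then converge in $L^1$. Identifying variables with their densities, \eqref{eq:incr} gives
\[
\liminf\omega\,\cI_\epsilon(\nu)\ge H_\epsilon(X^\infty_{1+\omega})-H_0(X_1^\infty+G).
\]
Stability gives $H_0(X^\infty_{1+\omega})=H_0(X^\infty_1)+\alpha^{-1}\ln(1+\omega)$.

Up to a shift, $X_1^\infty=bX^\circ$, where $b^\alpha=\nu_\infty(\rho)$ and the law of $X^\circ$ depends only on the skewness. The densities of these laws are uniformly bounded, form a compact subset of $L^1$, and have bounded moments of order $\alpha/2$. By \eqref{eq:ui}, $H_0$ is uniformly $L^1$-continuous under such density and moment bounds. So $H_0(X_1^\infty+G)-H_0(X_1^\infty)=H_0(X^\circ+G/b)-H_0(X^\circ)$ is at most $\omega\zeta/(8\alpha)$ when $\Lambda$ is large. Given $\Lambda'$, \eqref{eq:ui} also provides one $\epsilon$ with $(H_0-H_\epsilon)(X^\infty_{1+\omega})\le\omega\zeta/(8\alpha)$ for all possible limits. Thus every sequence has a subsequence with $\liminf\cI_\epsilon(\nu)\ge(1-3\zeta/4)/\alpha$, which proves the claim.
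\end{proof}

\section{Analysis of Algorithm~\ref{alg:fit}}
Fix one phase and a set $S$ of size $K$ that contains the support of $x$. For $v\in\R^N$ put
\[
V(v)=\sum_j\psi(v_j),\qquad \hat\Gamma(v)=\frac1{n_0}\sum_i\kappa(\ip{b_i}v),\qquad\Gamma(v)=\E\hat\Gamma(v).
\]
The objective of the algorithm is $\hat\Gamma(v)$ at $v=(x-\hat x)/\tau$.

\begin{lem}\label{lem:fit}
Let $\beta>0$, $\Lambda\ge1$, $\gamma=\frac12e^{-9(4\Lambda+1)}$, $\Lambda'=648(2/\gamma^4)^3$ and $0<\eta<\min(1/6,\psi(1))$. There are positive constants $\lambda,\vartheta,B$, depending only on $\beta,\Lambda,\eta$, such that with probability $1-o(1)$ the following holds for every $\cS$ with $|\cS\setminus S|\le\vartheta K/4$. The call $\mathrm{Fit}(\cS)$ uses $O(\ln(2+y_{\max}/x_{\min}))$ values of $\tau$, and at most $K^2$ moves for each. Either it declares $x$, or it returns a triple for which $v=(x-\hat x)/\tau$ and $T=\{j\in S\setminus\cA:\psi(v_j)\le B/K\}$ satisfy
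\begin{equation}\label{eq:flat}
4\Lambda\le V(v_T)\le\Lambda',\qquad V(v_{T^c})\le\eta .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the population objective.} Fix $j$ and put $k(z)=\E\kappa(\sum_{j'\ne j}v_{j'}b_{1j'}+z)$. The entries of $b_1$ are differences of i.i.d.\ variables, so their characteristic functions are nonnegative. Hence $k(0)-k(z)$ is a nonnegative mixture of functions $1-\cos\xi z$. It follows that $k(0)-k(mz)\le m^2(k(0)-k(z))$ for integers $m$.

For $z\ne0$ put $z'=\lceil1/|z|\rceil z$. Since $|z'|\ge1$, we have $\sum_mk(mz')\le4$. So some positive integer $m\le9/k(0)$ has $k(mz')\le k(0)/2$. This gives $k(0)-k(z)\ge k(0)^3\rho(z)/648$. Take $z=v_jb_{1j}$, average, and remove the coordinates of a set $U$ one at a time:
\begin{equation}\label{eq:gain}
\Gamma(v_{U^c})-\Gamma(v)\ge\Gamma(v)^3\,V(v_U)/648 .
\end{equation}
In particular, $\Gamma(v)\ge\gamma^4/2$ implies $V(v)\le\Lamb'$, and always $\Gamma(v)\le1-\max_j\psi(v_j)$.

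Suppose $\max_j\psi(v_j)\le1/6$. Then all $|v_jb_{1j}|$ are at most $1$ with probability at least $e^{-6V(v)}$. On this event their sum is symmetric with variance at most $6V(v)$. Jensen's inequality gives
\begin{equation}\label{eq:Glow}
\Gamma(v)\ge e^{-9V(v)}.
\end{equation}

\emph{Step 2: uniform estimates.} Let $\zeta=\eta/(C_0\Lambda')$, with $C_0$ a large absolute constant. Call $v$ \emph{admissible} if it has at most $\vartheta K$ nonzero entries outside $S$. Put
\[
W_i(v)=\sum_j\rho(v_jb_{ij})+\Big|\sum_j\chi(v_jb_{ij})\Big| .
\]
We claim that there are $w\ge1$ and $\vartheta\in(0,1)$ such that, with $p=\zeta/w^2$ and with probability $1-o(1)$, every admissible $v$ satisfies
\begin{align}
|\hat\Gamma(v)-\Gamma(v)|&\le p\zeta,\label{eq:vc}\\
\frac1{n_0}\sum_i(W_i(v)-w)_+&\le\zeta\quad\text{if }V(v)\le5\Lambda'.\label{eq:W}
\end{align}
First consider the vectors supported on one set $\Omega$ with $|\Omega|\le2K$. The function $\kappa(\ip{\cdot}{v})$ is a mixture of indicators of slabs, which have VC dimension $O(K)$. So the expected supremum in \eqref{eq:vc} is $O(\sqrt{K/n_0})=o(1)$~\cite{vw}. By bounded differences, \eqref{eq:vc} fails on $\Omega$ with probability at most $e^{-p^2\zeta^2n_0}$.

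For \eqref{eq:W}, put $k_j=\lceil K\psi(v_j)\rceil$ and $\theta_j=\sup\{\theta\ge0:\psi(\theta)\le k_j/K\}\in[0,\infty]$, with the convention $\infty\cdot0=0$. There are $e^{O(K)}$ possible sequences $(k_j)$, and $\sum_j\psi(\theta_j)\le5\Lambda'+2$. Since $|v_j|\le\theta_j$, there are $t_j\in[-1,1]$ such that for all $i$
\[
W_i(v)\le\bar W_i:=C\sum_j\rho(\theta_jb_{ij})+\Big|\sum_jt_j\theta_jb_{ij}\mathbf 1\{|\theta_jb_{ij}|\le1\}\Big|.
\]
The sum $\sum_i(\bar W_i-w)_+$ is convex in $(t_j)$, so it suffices to consider $t_j=\pm1$. For fixed $(k_j)$ and $(t_j)$, the summands for different $j$ are bounded and independent, and those in the second sum are symmetric. Hence $\E e^{\bar W_i}\le C(\Lambda')$. Choose $w$ with $\E e^{(\bar W_i-w)_+}\le1+\zeta/2$. By Markov's inequality and a union bound, \eqref{eq:W} fails on $\Omega$ with probability at most $e^{O(K)-\zeta n_0/2}$.

By \eqref{eq:count}, at most $e^{\vartheta KL+K}$ sets $\Omega$ are needed. Since $n_0\ge\beta KL$, a small $\vartheta$ proves the claim. We assume \eqref{eq:vc} and \eqref{eq:W} from now on.

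\emph{Step 3: the iterates remain admissible.} We will take $\lambda\ge1$, so every complete move raises $\hat\Gamma$ by at least $K^{-2}$. Initially $\hat\Gamma\ge e^{-1/2}$. Since $\kappa(2u)=\kappa(u)^4$, halving $\tau$ leaves $\hat\Gamma\ge\gamma^4$. Thus $\hat\Gamma\ge\gamma^4$ at all times, and $V(v)\le\Lambda'$ whenever $v$ is admissible.

Put $S_\tau=\{j\notin\cS:\psi(x_j/\tau)>4\Lambda'/(\vartheta K)\}$. This subset of $S$ grows as $\tau$ decreases. We show by induction that, between moves, $v$ is admissible and
\begin{equation}\label{eq:inv}
|\cA\setminus\cS|\le|S_\tau|+\vartheta K/4 .
\end{equation}
Both hold at the start. If both hold, then $V(v)\le\Lambda'$ gives $|S_\tau\setminus\cA|\le\vartheta K/4$, and hence $|\cA\setminus S|\le3\vartheta K/4$. So $v$ is admissible throughout the next move.

Only an insertion can violate \eqref{eq:inv}. If it does, choose $U\subset\cA\setminus(\cS\cup S_\tau)$ of size $\lceil\vartheta K/4\rceil$. Then $V(\hat x_U/\tau)\le2V(v)+2V(x_U/\tau)\le5\Lambda'$. By \eqref{eq:taylor} and \eqref{eq:W}, the costs of zeroing the individual coordinates in $U$ sum to at most $Cn_0^{-1}\sum_iW_i(\hat x_U/\tau)\le C(w+1)$. Take $\lambda=4C(w+1)/\vartheta$. Then one of these costs is at most $\lambda/K$, so a deletion occurs and \eqref{eq:inv} is restored.

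\emph{Step 4: the error is flat when no move is possible.} Let $U$ be the support of $v_{T^c}$. Let $g_j$ be the increase of $\hat\Gamma$ when $\hat x_j$ alone is replaced by $x_j$. We have $|\cA|\le2K$ and $|U\setminus\cA|\le\Lambda'K/B$. With $B=4\lambda\Lambda'/\zeta$,
\begin{equation}\label{eq:opt}
\sum_{j\in U}g_j\le2/K+2\lambda\Lambda'/B\le\zeta .
\end{equation}
Let $U'$ contain each element of $U$ independently with probability $p$. For one row, write $z_j=v_jb_{ij}$, $r=\sum_jz_j$, $W=W_i(v_U)$ and $h_j=e^{-\mathrm iGz_j}-1$. The Fourier representation of $\kappa$ gives
\[
\Big|\E_{U'}\kappa\Big(r-\sum_{j\in U'}z_j\Big)-\kappa(r)-p\sum_{j\in U}\big(\kappa(r-z_j)-\kappa(r)\big)\Big|
\le\E_G\Big|\prod_{U}(1+ph_j)-1-p\sum_Uh_j\Big| .
\]
The numbers $1+ph_j$ and $e^{ph_j}$ have modulus at most $1$. So replacing the product by $\exp(p\sum h_j)$ costs at most $\frac12p^2\sum\E|h_j|^2\le p^2W$. Next, $|e^u-1-u|\le2\min(|u|,|u|^2)$ when $\operatorname{Re}u\le0$, and \eqref{eq:taylor} gives $|\sum h_j|\le C(1+G^2)W$. The right side of the display is therefore at most
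\[
p^2W+C\min(pW,p^2W^2)\le Cp^2w^2+Cp(W-w)_+,
\]
with $C$ absolute. Average over the rows and use \eqref{eq:gain}, \eqref{eq:vc}, \eqref{eq:W} and \eqref{eq:opt}:
\[
pV(v_U)/\Lambda'\le\E_{U'}\Gamma(v-v_{U'})-\Gamma(v)\le p\sum_Ug_j+Cp\zeta\le Cp\zeta .
\]
For large $C_0$ this gives $V(v_{T^c})\le\eta$. In particular $\max_j\psi(v_j)\le\eta$ for large $K$.

\emph{Step 5: the output.} As $\eta<\psi(1)$, we have $\|x-\hat x\|_\infty<\tau$ at line 3. Once $\tau\le x_{\min}$, the set $\cA$ contains the support of $x$, and the algorithm stops. This bounds the number of scales. If a declared vector differed from $x$, a multiple $u$ of the difference would be admissible with $\|u\|_\infty=1$ and $\hat\Gamma(u)=1$. But $\Gamma(u)\le1-\psi(1)$, contrary to \eqref{eq:vc}. Finally, a return at line 4 implies $\Gamma(v)\le2\gamma$. Then \eqref{eq:Glow} gives $V(v)\ge4\Lambda+1$, and \eqref{eq:flat} follows.
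\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Choose $\beta$ with $4\beta\sum_l\alpha_l^{-1}\le\delta/4$. A phase cut to $\lceil4KL\rceil$ rows still satisfies the hypothesis on its own. Hence, for any fixed $R$ and large $L$, the retained phases satisfy
\begin{equation}\label{eq:budget}
\beta KL\le n_l\le4KL,\qquad\sum_ln_l/\alpha_l\ge(1+3\delta/4)KL.
\end{equation}
We choose the other constants in the following order, using the same values in all phases. Lemma~\ref{lem:trunc} with $\zeta=\delta/16$ gives $\Lambda$. Lemma~\ref{lem:fit} defines $\gamma$ and $\Lambda'$, and Lemma~\ref{lem:trunc} then gives $\epsilon$. The number $\eta$ is fixed in Step 2, and Lemma~\ref{lem:fit} gives $\lambda,\vartheta,B$. We put $B_1=2B\max_lC_{\mu_l}$. The number $R$ is fixed in Step 5.

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality: an empirical distribution function of $n$ samples has uniform error above $u$ with probability at most $2e^{-2nu^2}$. A pilot block has $2n_0N$ entries, $n_0N/K^2\to\infty$, and $\rho(\theta\,\cdot)$ has total variation at most $2$. So with probability $1-o(1)$, the averages that define $\Theta_l$ have error $o(1/K)$, uniformly in $\theta$. We condition on pilot blocks for which this and Lemma~\ref{lem:fit} hold. The outputs of $\mathrm{Fit}$ are now functions of $\cS$. By \eqref{eq:cmu}, $(v_j,c(v_j))\in\Theta_l$ for all $j\in T$. Every $(\theta,c)\in\Theta_l$ has $\E\rho(\theta a)+\rho(c)\le C/K$.

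\emph{Step 1: few false columns are added.} For a block as in \eqref{eq:score}, put $h(r)=(\hat q(r-z)+\epsilon)/(\hat q(r)+\epsilon)$. Then $\int(\hat q+\epsilon)(h-1)=0$ and $\int(h-1)\ge\int\ln h=0$. By Jensen's inequality, for every $z\in\R$,
\begin{equation}\label{eq:evalue}
\frac1n\sum_ie^{\ell(r_i-z)-\ell(r_i)}\le\int\hat qh=1-\epsilon\int(h-1)\le1 .
\end{equation}
Equality holds at $z=0$, so also
\begin{equation}\label{eq:zero}
\sum_i\ell'(r_i)=0 .
\end{equation}

Fix a round and a list $\cS$. Condition on all tuning blocks and on the columns $S\cup\cA_l$ of each main block. The residuals and tuned pairs are then fixed, and the other entries remain i.i.d. By \eqref{eq:evalue} and the AM--GM inequality, $\E e^{\Sigma_{jl}}\le1$ for $j\notin S$. So the columns outside $S$ pass the threshold independently, each with probability at most $2^se^{-(1+\delta/4)L}$. By \eqref{eq:count}, for large $L$ more than $f$ of them pass with probability at most $e^{K-f\delta L/8}$.

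Define $A_1=0$ and $A_{t+1}=A_t+8(A_t+4)/\delta$. At most $e^{(A_t+2)K}$ lists have $|\cS\setminus S|\le A_tK/L$. Take a union bound over these lists in each round. With probability at least $1-Re^{-K}$, the list at the start of each round $t$ satisfies
\begin{equation}\label{eq:lists}
|\cS\setminus S|\le A_tK/L\le\vartheta K/4 .
\end{equation}
Thus Lemma~\ref{lem:fit} always applies, and only $e^{O(K)}$ lists have to be considered.

\emph{Step 2: the expected scores.} Fix a phase and an output satisfying \eqref{eq:flat}. For a new row $a$, let $r=\ip av$ and let $q^*$ be the density of $r+G$. Put
\[
w^*=\ln(1+q^*/\epsilon),\qquad\ell^*=\varphi*w^*,\qquad d_j(\theta,c)=\E\big[\ell^*(r-\theta a_j+c)-\ell^*(r)\big].
\]
Note that $\|w^*\|_1\le1/\epsilon$ and $\E(\ell^*)'(r)=\int q^*(w^*)'=0$. Write $Z_j=v_ja_j-c(v_j)$ and $d_j^*=d_j(v_j,c(v_j))$. Let $\nu$ be the sum of the laws of $Z_j$ over $j\in T$. By \eqref{eq:center} and \eqref{eq:flat}, $\Lambda\le\nu(\rho)\le\Lambda'$. Also $\max_T|v_j|=O(K^{-1/2})$. Lemma~\ref{lem:trunc} gives $\cI_\epsilon(\nu)\ge(1-\delta/16)/\alpha_l$.

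Let $q$ be the density of $X_1+\sum_kc(v_k)+G$, and let $q^{(j)}$ be that of $r-Z_j+G$. By \eqref{eq:taylor} and \eqref{eq:center}, the characteristic function $\phi_k$ of $Z_k$ satisfies $|\phi_k(\xi)-1|\le C(1+\xi^2)\psi(v_k)$. Also $|\phi_k-e^{\phi_k-1}|\le|\phi_k-1|^2/2$, and $\sum_T\psi(v_k)^2\le B\Lambda'/K$. Comparing products and inverting the Fourier transform gives, uniformly in $j\in T$,
\[
\|q^*-q\|_{C^2}+\|q^{(j)}-q\|_{C^2}\le C\eta+o(1),
\]
with $C$ absolute. Since $Z_j$ is independent of $r-Z_j$,
\[
d_j^*=\E g_j(Z_j),\qquad g_j(z)=\int\big(q^{(j)}(u)-q^{(j)}(u-z)\big)w^*(u)\,du .
\]
Compare this with \eqref{eq:Dalt}, using that $q,q',q''$ are bounded in $L^1$ by an absolute constant. We get $\|g_j\|_{C^2}\le C/\epsilon$ and $\|g_j-D_\epsilon\|_{C^2}\le(C\eta+o(1))/\epsilon$. Both $g_j$ and $D_\epsilon$ vanish at $0$. Hence \eqref{eq:taylor} and \eqref{eq:center} give $|\sum_Td_j^*-\cI_\epsilon(\nu)|\le C\eta\Lambda'/\epsilon+o(1)$. Choose $\eta$ in the range allowed by Lemma~\ref{lem:fit} so that this is below $\delta/32$. Then
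\begin{equation}\label{eq:mean}
\sum_{j\in T}d_j^*\ge\frac{1-\delta/8}{\alpha_l},\qquad|d_j^*|\le\frac{CB}{\epsilon K}\quad(j\in T).
\end{equation}

\emph{Step 3: tuning.} From here on $C$ may depend on the constants already chosen. The list at the start of round $t$ is independent of the $t$th tuning blocks, so we may condition on it. For any block, $\|\ell-\ell^*\|_{C^2}$ is at most $C$ times the uniform error of the empirical distribution function of the residuals. On the tuning block, DKW gives $\E\|\ell-\ell^*\|_{C^2}^2\le C/n'$.

Let $(\bar\theta,\bar c)$ be the upper corner of $\Theta_l$. Put $F=\min(1,\bar\theta|a_j|)+\bar c$, so that $\E F^2\le C/K$. By Cauchy--Schwarz, replacing $\ell$ by $\ell^*$ changes $\Sigma_j/n'$ by an amount whose supremum over $\Theta_l$ has expectation at most $C/\sqrt{n'K}$.

For each $u$, consider the functions $\varphi(r-u-\theta a_j+c)-\varphi(r-u)$ with $(\theta,c)\in\Theta_l$. As $\varphi$ is the minimum of two monotone functions, they form a VC-subgraph class of bounded dimension, and $F$ is an envelope. For such a class, the expected uniform deviation of a mean of $n'$ samples is at most $C(\E F^2/n')^{1/2}$ \cite[Thms.~2.6.7 and 2.14.1]{vw}. Integrating against $w^*(u)\,du$ gives
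\[
\E\sup_{\Theta_l}\big|\Sigma_j(\theta,c)/n'-d_j(\theta,c)\big|\le\frac C{\sqrt{n'K}}\le\frac C{KL^{1/4}} .
\]
By Markov's inequality, with probability $1-o(1)$ the tuned pairs $(\theta_j,c_j)$ satisfy
\begin{equation}\label{eq:tune}
\sum_{j\in T}\big(d_j^*-d_j(\theta_j,c_j)\big)_+=o(1).
\end{equation}

\emph{Step 4: the main block.} Condition on the tuning blocks. Fix a round, a list satisfying \eqref{eq:lists}, a phase and a set $U\subset T$. For a row $a$, put $z_j=\theta_ja_j-c_j$ and
\[
F_g(a)=\sum_{j\in U}\big[g(r-z_j)-g(r)+g'(r)\E\chi(z_j)\big],\qquad
W(a)=\sum_U\rho(z_j)+\Big|\sum_U\big(\chi(z_j)-\E\chi(z_j)\big)\Big| .
\]
By \eqref{eq:taylor}, $|F_g|\le C\|g\|_{C^2}W$. The $z_j$ are independent and $\sum_U\E\rho(z_j)\le C$, so $\E e^W\le C$. By \eqref{eq:zero} and $\E(\ell^*)'(r)=0$,
\[
\sum_U\Sigma_{jl}=\sum_iF_{\ell^*}(a_i)+\sum_iF_{\ell-\ell^*}(a_i),\qquad\E F_{\ell^*}=\sum_Ud_j(\theta_j,c_j).
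\]
Apply Bernstein's inequality for subexponential variables to $F_{\ell^*}$ and $W$, and DKW to $\ell-\ell^*$. For each fixed $\zeta>0$ there is $c'>0$ such that
\[
\sum_U\Sigma_{jl}\ge n_l\Big(\sum_Ud_j(\theta_j,c_j)-\zeta\Big)
\]
except with probability $Ce^{-c'n_l}$. There are only $e^{O(K)}$ choices of the list and of $U$, while $n_l/K\to\infty$. So with probability $1-o(1)$ the bound holds for all of them at once. As $\zeta$ is arbitrary, \eqref{eq:tune} now shows that with probability $1-o(1)$, in every completed round and every phase,
\begin{equation}\label{eq:short}
\sum_{j\in T}\big(n_ld_j^*-\Sigma_{jl}\big)_+=o(KL).
\end{equation}

\emph{Step 5: progress.} Consider a round in which no vector is declared. Restore the phase index, and for $j\in S\setminus\cS$ put
\[
m_j=\sum_{l:\,j\in T_l}n_l(d^*_{jl})_+ .
\]
By \eqref{eq:budget} and \eqref{eq:mean}, $\sum_jm_j\ge(1+\delta/2)KL$ and $m_j\le C_*L$, where $C_*$ does not depend on $R$. If $k$ of these columns pass the threshold, then \eqref{eq:short} gives
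\[
(1+\delta/2)KL\le kC_*L+(1+\delta/4)KL+o(KL).
\]
So at least $\delta K/(8C_*)$ new elements of $S$ enter the list. Take an integer $R>8C_*/\delta$. Since $|S|=K$, some call of $\mathrm{Fit}$ must declare a vector. By Lemma~\ref{lem:fit} this vector is $x$, and the same lemma gives the running time. All estimates were uniform in $x$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
Let $(Y_t)$ be a symmetric $\alpha$-stable process with densities $f_t$. For $0<u\le1/2$ put $\Xi=\ln f_{1-u}(Y_{1-u})-\ln f_1(Y_1)$. Scaling of entropy gives $\E\Xi=-\alpha^{-1}\ln(1-u)$. We claim that, for sufficiently small fixed $p,c>0$,
\begin{equation}\label{eq:renyi}
\E e^{p\Xi}\le\exp\big(pu(1+\delta/4)/\alpha\big)\qquad(u\le c).
\end{equation}
For $\alpha=2$ the left side is $(1-u)^{-p/2}(1-p^2u)^{-1/2}$, and the claim follows. For $\alpha<2$, the tail expansions of $f_1$ and $f_1'$~\cite{zol} give $|(\ln f_1)'(r)|\le C/(1+|r|)$. Hence $|\Xi|\le Cu+C\ln(1+|Z|)$, where $Z=Y_1-Y_{1-u}$. Since $\Pb(|Z|>z)\le Cuz^{-\alpha}$, we have $\E[\Xi^2e^{p|\Xi|}]\le Cu$ for all small $p$. Then $\E e^{p\Xi}\le1+p\E\Xi+Cp^2u$, which gives \eqref{eq:renyi}.

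Let $S$ be the planted support. For $T\subset S$ with $1\le|T|\le cK$, let $\mathcal L_T$ be the density of the law of $(y,\Phi_T)$ given $S$, relative to its law under $\Qb$. It depends on $S$ only through $T$. Given $S$, it is a product over rows of independent variables $e^\Xi$ with $u=|T|/K$. By \eqref{eq:renyi}, $\E_\Pb[\mathcal L_T^p\mid S]\le N^{p(1-3\delta/4)|T|}$. Let $E$ be the event that $\mathcal L_T\le N^{(1-\delta/2)|T|}$ for all these $T$. Decreasing $c$ if necessary,
\[
\Pb(E^c)\le\sum_{t\ge1}\big(KN^{-p\delta/4}\big)^t=o(1).
\]

Assume $\E_\Qb g=0$. Under $\Qb$ and conditionally on $y$, take the Hoeffding decomposition $g=\sum_{|T|\le cK}g_T(y,\Phi_T)$ with respect to the columns. Its terms are orthogonal, and $g_T$ has mean zero in each column of $T$. The identity also holds $\Pb$-almost surely, because it can be applied to each summand of $g$, and the corresponding marginals of $\Pb$ are absolutely continuous with respect to those of $\Qb$.

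Given $S$, the event $E$ depends only on $(y,\Phi_S)$, and the other columns are independent of this pair. So $\E_\Pb[g_T\mathbf 1_E\mid S]=0$ unless $T\subset S$. For nonempty $T\subset S$, Cauchy--Schwarz and the definition of $E$ bound its magnitude by $N^{(1-\delta/2)|T|/2}\|g_T\|_{L^2(\Qb)}$. Also $\Pb(T\subset S)\le(K/N)^{|T|}$. Taking $c<\delta/4$, we get
\[
\big|\E_\Pb[(g-g_\emptyset)\mathbf 1_E]\big|\le\Big(\sum_{t\ge1}\big(K^2N^{-\delta/2}\big)^t\Big)^{1/2}\sqrt{\Var_\Qb g}=o(1)\sqrt{\Var_\Qb g}.
\]
The vector $y$ has the same law under $\Pb$ and $\Qb$, so
\[
|\E_\Pb[g_\emptyset\mathbf 1_E]|=|\E_\Pb[g_\emptyset\mathbf 1_{E^c}]|\le\big(\Pb(E^c)\Var_\Qb g\big)^{1/2}.
\]
Finally,
\[
\big|\E_\Pb[g\mathbf 1_E]-\Pb(E)\,\E_\Pb g\big|\le\big(\Pb(E^c)\Var_\Pb g\big)^{1/2}.
\]
These three estimates prove the theorem.\hfill$\square$

\end{document}
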